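# The Optimal Rate of Annealed Plug-and-Play Monte Carlo for Gaussian Mixture Priors at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed plug-and-play Monte Carlo (APMC), due to Sun, Wu, Chen, Feng and Bouman, samples an imaging posterior by Langevin steps in which the prior is smoothed and raised to a power. Its guarantee is a Fisher information bound that decays like $1/T$, where $T$ is the sum of the step-sizes. We determine the best worst-case rate in total variation that any annealing schedule can deliver. Our setting is a finite Gaussian mixture prior with a common isotropic covariance, exact scores, linear Gaussian measurements, and $T$ between polynomial and exponential in the signal-to-noise ratio (SNR). Let $\rho\in(0,1/2)$ be the smallest fraction of the squared distance between two means that the measurements see. Then the optimal exponent of $1/T$ is exactly
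$$\kappa(\rho)=\frac{4\rho(1-\rho)}{(1-2\rho)^2}.$$
Unweighted annealing with small enough steps attains every smaller exponent for every such mixture. Two components suffice to rule out every larger exponent, for all preset stable schedules and all data-independent initializations whose support contains the means. For two components we also find the sharp threshold at which weighting the prior replaces polynomial convergence by convergence in constant time.

## 1. Introduction

A posterior sampler for an ill-posed imaging problem must get two things right. It must describe the uncertainty around a plausible image, and it must choose correctly among plausible images that lie far apart. Sun et al. [1] analyzed APMC in relative Fisher information, which measures the first ability and can be blind to the second [2]. For the second they rely on *weighted annealing*, supported by experiments with a bimodal Gaussian prior and a random measurement matrix.

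In the bounds of [1], annealing appears only as a source of additional error. This leaves two questions. Can a well-designed schedule upgrade the $1/T$ rate to total variation (TV)? And what does the weight on the prior contribute? We answer both for Gaussian mixtures with a common isotropic covariance, at high SNR and with exact scores. For a Gaussian $m\times n$ matrix, the parameter $\rho$ below is close to the sampling ratio $m/n$. Our contributions are the following.

- **A lower bound for all stable schedules.** Take two components, let $w$ be the smaller prior weight, and put $\rho_w=\rho+(1-\rho)w$. If $\rho_w<1/2$, the TV error is at least $T^{-\kappa(\rho_w)-\varepsilon}$. The schedule may be non-monotone and may be tuned to the prior and the data. For small $\rho$, an inverse-polynomial error can persist for $e^{1/\rho}$ iterations.

- **A matching upper bound for all finite mixtures.** Unweighted monotone annealing with small enough steps has error at most $T^{-\kappa(\rho)+\varepsilon}$. Since $\rho_w\to\rho$ as $w\to0$, the worst-case exponent is $\kappa(\rho)$. In particular, a $1/T$ guarantee in TV is impossible when $\rho<(2-\sqrt2)/4\approx0.146$.

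- **A sharp threshold for the benefit of weighting.** For two components with $\rho_w>1/2$, a weight of order $\log(1/\delta)$ and small enough steps give error $\delta$ at time $T=2$. If also $\rho<1/2$, monotone annealing with bounded weights needs time $\delta^{-1/\kappa(\rho)+o(1)}$ on the same problem.

## 2. Background

### 2.1 Annealed plug-and-play Monte Carlo

Let $\pi(x|y)\propto e^{-g(x)}p(x)$ be the posterior, and let $p_\sigma=p*\mathcal N(0,\sigma^2I)$. The two algorithms of [1] are
$$x_{k+1}=x_k-\gamma_k\nabla g(x_k)+\gamma_k\alpha_k\nabla\log p_{\sigma_k}(\hat x_k)+\sqrt{2\gamma_k}\,Z_k, \tag{1}$$
with independent standard Gaussian vectors $Z_k$. APMC-RED takes $\hat x_k=x_k$, and APMC-PnP takes $\hat x_k=x_k-\gamma_k\nabla g(x_k)$. All our results hold for both.

A *schedule* is a sequence $(\gamma_k,\alpha_k,\sigma_k)_{k<N}$ fixed before the run, and its *duration* is $\sum_k\gamma_k$. In [1], $\gamma_k$ is constant, $\sigma_k$ decreases, and $\alpha_k$ decreases to one. Our lower bounds allow general $\gamma_k>0$ and $\alpha_k,\sigma_k\ge0$.

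### 2.2 Related work

**Stationarity guarantees.** The analysis in [1] builds on Balasubramanian et al. [2], whose complexity bounds have since been improved [3, 4]. Parulekar et al. [5] show that annealed Langevin sampling can be close to the true posterior in Fisher information and to the posterior of a noised prior in KL divergence. These results do not control the mode weights of the true posterior.

**Posterior sampling in stronger metrics.** Laumont et al. [6] prove TV and Wasserstein bounds without annealing. Jalal et al. [7] show that posterior sampling is nearly optimal for compressed sensing, and implement it by annealed Langevin dynamics without a mixing bound. Xun, Gupta and Price [8] give efficient samplers under global or local log-concavity. Gupta et al. [9] prove worst-case intractability under a cryptographic assumption. Our lower bounds concern the algorithms (1) only, but they are unconditional and hold for posteriors known in closed form.

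**Limits of annealing.** The closest earlier results are on simulated annealing. Huse and Fisher [10] derived a power law for a slowly cooled two-level system, with exponent equal to an energy gap divided by a barrier. Catoni [11] established optimal exponents for cooling schedules on finite state spaces. Our $\kappa(\rho)$ is a ratio of this kind. Those theorems do not cover (1), which is not reversible, changes its landscape with $\sigma_k$, and may switch arbitrarily fast between landscapes. Chehab et al. [12] give lower bounds for geometric tempering. McBride et al. [13] observe slow multimodal mixing under a log-linear schedule and leave general schedules open.

**Techniques.** Lemma 1 adapts Nazarov's argument for the Gaussian perimeter of a polytope [14]. The upper bound uses weak Poincaré inequalities [15], which Huang et al. [16] applied to annealing, and the mean-difference method for mixtures [17].

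## 3. Model: Annealing on a Mixture Prior

**Assumption 1.** The prior on $\mathbb R^n$ is $p=\sum_jw_j\,\mathcal N(\mu_j,s^2I)$, with finitely many distinct means and positive weights. The scores in (1) are exact.

**Assumption 2.** The data are $y=Ax^\star+\beta z$, where $x^\star\sim p$ and $z\sim\mathcal N(0,I_m)$ are independent. Thus $g(x)=\|Ax-y\|^2/2\beta^2$. All $m$ singular values of $A$ are at least one. With $P$ the orthogonal projection onto the row space of $A$,
$$\rho:=\min_{i\ne j}\frac{\|P(\mu_i-\mu_j)\|^2}{\|\mu_i-\mu_j\|^2}>0 .$$

For a matrix of full row rank, the singular value condition only normalizes $\beta$. For a Gaussian matrix, the Johnson–Lindenstrauss lemma gives $\rho\approx m/n$ once $m$ is large compared with the logarithm of the number of components.

**Assumption 3.** The schedule is *stable*. That is, with $\tau_k^2=s^2+\sigma_k^2$,
$$\gamma_k\big(\|A\|^2/\beta^2+\alpha_k/\tau_k^2\big)\le1 .$$

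The smoothed score has Lipschitz constant at least $1/\tau_k^2$, so the step-size conditions of Theorems 1–4 in [1] imply stability. As in the validation experiments of [1], the Gaussian tails of our model fall outside the uniform boundedness assumptions of those theorems.

**Assumption 4.** The initial point $x_0\sim\nu_0$ is independent of all other randomness. The law $\nu_0$ has a bounded density and a compact support that contains the means.

The uniform law on a pixel cube containing the means is an example.

We measure the output in two ways. The *risk* is
$$\mathcal R=\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(x_N|y),\,\pi(\cdot|y)\big).$$
The *mode error* $\mathcal M$ is the probability that the mean nearest to $x_N$ is not the mean of the component that generated $x^\star$. We set $\kappa(\rho)=\infty$ for $\rho\ge1/2$.

After a shift and a rescaling, a two-component prior reads
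$$p=(1-w)\,\mathcal N(0,s^2I)+w\,\mathcal N(\mu,s^2I),\qquad\|\mu\|=1,\quad w\le\tfrac12, \tag{2}$$
and we write $\rho_w=\rho+(1-\rho)w$.

A heuristic explains the exponent. At smoothing level $\tau$, the wrong mode has posterior weight about $e^{-E}$ with $E=\rho/2\tau^2$. Leaving it requires crossing a barrier of height
$$\frac{(1-2\rho)^2}{8(1-\rho)\tau^2}=\frac{E}{\kappa(\rho)}.$$
A run of duration $T$ stops equilibrating when the barrier reaches $\log T$, which leaves mass $T^{-\kappa(\rho)}$ behind. The main task is to decide when a schedule far from equilibrium can do better.

## 4. Total-Variation Analysis

Unless they are called universal, the constants $c,C>0$ may depend on $A$, the means, the weights, $\nu_0$ and the fixed parameters of a statement. They never depend on $s$, $\beta$, $T$, $\delta$ or the schedule.

### 4.1 Lower bounds for all schedules

**Theorem 1.** *Let Assumptions 1–4 hold with the prior (2), and fix $\varepsilon>0$ and $\bar\alpha\ge1$. There are $c,C$ such that the following holds whenever $T\ge C$ and $s^2+\beta^2\le c/\log T$. Consider any schedule of duration at most $T$, possibly depending on $y$.*

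*(a) If $\rho_w<1/2$, then $\min(\mathcal R,\mathcal M)\ge T^{-\kappa(\rho_w)-\varepsilon}$.*

*(b) If $\rho<1/2$, the $\sigma_k$ are nonincreasing and all $\alpha_k\le\bar\alpha$, then $\min(\mathcal R,\mathcal M)\ge T^{-\kappa(\rho)-\varepsilon}$.*

*Proof.* See Supplement B. ∎

Stability forces $\gamma_k\le\beta^2$, so these bounds also limit what $N$ iterations can achieve. The proof has explicit constants, which yield an exponential lower bound.

**Corollary 1.** *There is a universal $c>0$ with the following property. Let Assumptions 1–3 hold with the prior (2), $w=\rho\le1/50$, $s^2+\beta^2\le c\rho^3/m^2$ and $x_0=0$. Then every schedule with $N\le e^{1/\rho}$ iterations has $\mathcal R\ge c\rho^3$.*

*Proof.* See Supplement B. ∎

For a typical Gaussian matrix this is $e^{\Omega(n/m)}$ iterations. Thus no stable schedule has a general TV guarantee polynomial in the dimension, the SNR and the inverse accuracy, even for two components.

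### 4.2 A matching upper bound

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and fix $0<\kappa'<\kappa(\rho)$. There are $c,C$ such that the following holds whenever $T\ge C$, $s^2+\beta^2\le c/\log T$ and $\min(s,\beta)\ge1/T$. Some stable schedule of duration at most $T$ has*
$$\mathcal R\le T^{-\kappa'}.$$
*It does not depend on $y$, and it has $\alpha_k\equiv1$, nonincreasing $\sigma_k$, and a sufficiently small constant step-size.*

*Proof.* See Supplement C. ∎

Given $\kappa'>\kappa(\rho)$, choose $w$ so small that $\kappa(\rho_w)<\kappa'$. Theorem 1(a) then excludes the rate $T^{-\kappa'}$. Hence $\kappa(\rho)$ is the exact worst-case exponent, with or without weights. Its values at the sampling ratios used in [1] are as follows.

| $\rho$ | $1/10$ | $1/8$ | $1/4$ | $3/10$ |
|---|---|---|---|---|
| $\kappa(\rho)$ | $9/16$ | $7/9$ | $3$ | $21/4$ |

### 4.3 When weighted annealing helps

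**Theorem 3.** *Let Assumptions 1, 2 and 4 hold with the prior (2), and suppose $\rho_w>1/2$. There are $c,C$ such that the following holds whenever $\delta\le c$ and $s^2+\beta^2\le c/\log(1/\delta)$. There are $1\le\alpha_0\le C\log(1/\delta)$ and $\sigma_0\le C$ for which the schedule with $1/\gamma$ steps at $(\alpha_0,\sigma_0)$ followed by $1/\gamma$ steps at $(1,0)$ satisfies:*

*(a) $\mathcal M\le\delta$ for every stable step-size $\gamma$ with $1/\gamma\in\mathbb N$;*

*(b) $\mathcal R\le\delta$ for all sufficiently small such $\gamma$.*

*Proof.* See Supplement D. ∎

A large weight pins the unmeasured part of the iterate to the prior mean. The condition $\rho_w>1/2$ says that this point, completed by the data, lies in the correct basin. By Theorem 1(a), when $\rho_w<1/2$ no other use of the weights gives superpolynomial convergence.

Equal prior weights always satisfy $\rho_w>1/2$. If $s^2$ and $\beta^2$ are small multiples of $1/\log(1/\delta)$, weighted annealing then reaches $\mathcal M\le\delta$ in $O(\log(1/\delta))$ iterations. For $\rho<1/2$, unweighted monotone annealing needs at least $\delta^{-1/\kappa(\rho)+\varepsilon}$ iterations by Theorem 1(b).

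## 5. Conclusion

For Gaussian mixtures with a common isotropic covariance at high SNR, the measured fraction $\rho$ fixes the best worst-case TV rate of APMC. Weighting cannot improve this rate, although it gives an exponential gain for sufficiently balanced two-component priors.

The exponents match in the duration $T$, and we have not optimized the step-size in Theorem 2. The lower bounds do not cover unstable steps or schedules that react to the iterates. For fixed $w$ and unbounded weights, we have located the exponent only between $\kappa(\rho)$ and $\kappa(\rho_w)$.

# Supplementary Material: Technical Proofs

The lower bound reduces (1) to a scalar chain with two wells. Noise that can carry this chain out of the wrong well can, when magnified by a fixed factor, carry it back. Lemma 1 bounds the cost of this magnification for an arbitrary covariance, which is why the schedule does not matter.

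**Notation.** We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. We set $H=A^\top A/\beta^2\succeq P/\beta^2$ and $\theta_k=\gamma_k\alpha_k/\tau_k^2\in[0,1]$. A dagger denotes the pseudoinverse.

## A. Lemmas

**Lemma 1.** *Let $F$ be the maximum of at most $J$ centered jointly Gaussian variables, where $J\ge3$. For $a>0$ and $r\ge1$,*
$$\mathbb P(F>ra)\ge J^{1-r^2}\,\mathbb P(F>a)^{r^2}.$$

*Proof.* Write $F=\max_i\langle a_i,\xi\rangle$ with $\xi$ standard Gaussian. We may discard zero and repeated vectors $a_i$, and assume that some remain. For $t>0$ put $f(t)=\mathbb P(F>t)$ and $h_i=t/\|a_i\|$. Let $G_i$ be the conditional probability that $F\le t$ given $\langle a_i,\xi\rangle=t$. Summing over the index that attains the maximum gives
$$-tf'(t)=\sum_ih_i\varphi(h_i)G_i\quad\text{for almost every }t.$$

Let $K=\{F\le t\}$, and consider the prisms
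$$\{x+\lambda a_i:\ x\in K,\ \langle a_i,x\rangle=t,\ \lambda>0\}.$$
They lie outside $K$. They are disjoint, because the point of $K$ nearest to $x+\lambda a_i$ is $x$. The $i$th prism has Gaussian measure $f_i=G_i\bar\Phi(h_i)$, so $\sum_if_i\le f(t)$.

The standard bounds $h\varphi(h)\le(1+h^2)\bar\Phi(h)$ and $\bar\Phi(h)\le e^{-h^2/2}/2$ give $h_i\varphi(h_i)G_i\le2f_i\log(1/f_i)$. By concavity, and because $x\log(J/x)$ increases on $(0,1]$,
$$-tf'(t)\le2f(t)\log\big(J/f(t)\big).$$
Hence $t^{-2}\log(J/f(t))$ is nonincreasing, which is the claim. ∎

In the next two lemmas, $\sum_k\gamma_k\le T$, every $\gamma_k\le h$, and the $\xi_k$ are independent centered Gaussians of variance at most $2\gamma_k$. Cut the steps into consecutive *blocks*, closing a block once its duration reaches $h$. There are at most $T/h+1$ blocks, each of duration at most $2h$.

**Lemma 2.** *Let $Y_0=0$ and $Y_{k+1}=c_kY_k+\xi_k$ with deterministic $c_k\in[0,1]$, and let $a>0$.*

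*(a) Outside an event of probability at most $2(T/h+1)e^{-a^2/32h}$, we have $|Y_l-c_k\cdots c_{l-1}Y_k|\le a$ whenever a block starts at $k$ and $l$ lies between its endpoints.*

*(b) If every $\operatorname{Var}Y_k\le2h$, then $\mathbb P(\max_k|Y_k|>2a)\le4(T/h+1)e^{-a^2/32h}$.*

*Proof.* By the Gaussian maximal inequality, the partial sums of the noise in one block stay within $a/2$, except with probability $2e^{-a^2/32h}$. All sums of consecutive noise terms in that block are then within $a$. The quantity in (a) is a sum of the $\xi_j$ with nondecreasing coefficients in $[0,1]$, so summation by parts proves (a). For (b), add a union bound over the block starts. ∎

**Lemma 3.** *Let $1/2\le b<q\le1$ and $\eta>0$, with $a:=q-b-2\eta>0$. Put $r=(b+\eta)/a$. For $T\ge2$ set $h=\eta^2/(C_0\log(T/\eta))$ and $J=\lceil T/h\rceil+1$, where $C_0$ is a large universal constant. For any $\theta_k\in[0,1]$, the chain*
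$$u_0=q-\eta,\qquad u_{k+1}=(1-\theta_k)u_k+\theta_kq\,\mathbf 1\{u_k\ge b\}+\xi_k$$
*satisfies $\mathbb P(u_N\ge b)\ge\eta^2(8J)^{1-r^2}/32$.*

*Proof.* Put $\Pi_{k,l}=\prod_{k\le i<l}(1-\theta_i)$. Let $X_0=0$ and $X_{k+1}=(1-\theta_k)X_k+\xi_k$, so that $u_k\ge X_k$. The restarted process $X^k_l=X_l-\Pi_{k,l}X_k$ depends only on $\xi_k,\xi_{k+1},\dots$. If $u_i\ge b$ for $k\le i<l$, then
$$u_l=\Pi_{k,l}u_k+(1-\Pi_{k,l})q+X_l^k. \tag{3}$$
Choose $C_0$ so that Lemma 2(a), with tolerance $\eta$, fails with probability at most $1/8$. Let $0=k_0<k_1<\dots$ be the block endpoints, and put
$$p_i=\mathbb P\big(\max_{j\ge i}X_{k_j}>a\big).$$

*Step 1: Weak noise.* Suppose $p_0\le1/8$. By symmetry and Lemma 2(a), $X_l\ge-a-\eta$ for all $l$ with probability at least $3/4$. Induction using (3) then gives $u_l\ge q-a-2\eta=b$ for all $l$, and the lemma follows.

*Step 2: A late crossing.* Otherwise let $i_*$ be the last index with $p_{i_*}>1/8$. Since $r\ge1$, Lemma 1 gives
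$$\mathbb P\big(\max_{j\ge i_*}X_{k_j}>b+\eta\big)\ge(8J)^{1-r^2}/8 .$$
Stop at the first such $j$ and write $k=k_j$, so that $u_k\ge b+\eta$. It remains to show that $u$ then stays at or above $b$ with conditional probability at least $\eta^2/4$.

*Step 3: Survival.* Consider the events
$$E_1=\{X^k_l\ge-\eta\,\Pi_{k,l}\text{ for all }l\ge k\text{ with }\Pi_{k,l}\ge\eta\},\qquad E_2=\{X_l^k\ge-a-\eta\text{ for all }l\ge k\}.$$
The first two terms of (3) sum to at least $b+\eta$ always, and to at least $q-\eta$ when $\Pi_{k,l}<\eta$. So $u_l\ge b$ for all $l\ge k$ on $E_1\cap E_2$.

We bound the probabilities of these events for a fixed $j\ge i_*$. The event $\{X_k\le0\}$ has probability at least $1/2$ and is independent of $X^k$. On it, $X_l\le X^k_l$. Therefore
$$\mathbb P\big(\min_{i>j}X^k_{k_i}<-a\big)\le2p_{j+1}\le1/4,$$
where $p_{j+1}=0$ if $k=N$. Lemma 2(a) now gives $\mathbb P(E_2)\ge1/2$.

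For $i>j$ we have $\mathbb P(X_{k_i}>a)\le1/8<\bar\Phi(1)$, so $\operatorname{Var}X_{k_i}\le1$. It follows that $\operatorname{Var}X_l^k\le1+4h\le2$ for all $l$. While $\Pi_{k,l}\ge\eta$, the process $X^k_l/\Pi_{k,l}$ is a Gaussian random walk of total variance at most $2/\eta^2$. Embedding it in Brownian motion and using the reflection principle,
$$\mathbb P(E_1)\ge2\Phi(\eta^2/\sqrt2)-1\ge\eta^2/2 .$$

Both events are increasing in the independent variables $\xi_i$. Harris's inequality states that such events are positively correlated. Hence $\mathbb P(E_1\cap E_2)\ge\eta^2/4$. ∎

The last lemma avoids the square root usually lost in passing from variance to TV. That loss would halve the exponent.

**Lemma 4.** *Let $Q_t$ be the Langevin semigroup of a Gaussian mixture $\pi$, and let $\mathcal E(f)=\int\|\nabla f\|^2d\pi$. Suppose that $0<\delta<1/e$ and*
$$\operatorname{Var}_\pi f\le K\mathcal E(f)+\delta\,(\sup f-\inf f)^2 \tag{4}$$
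*for bounded smooth $f$. Then $\|Q_tf\|_{L^1(\pi)}\le129\,\delta\|f\|_\infty$ for bounded mean-zero $f$ and $t\ge3K\log^2(1/\delta)$.*

*Proof.* Let $\|f\|_\infty\le B$ and $t_1=K\log(1/\delta)$. Since $\frac d{dt}\operatorname{Var}Q_tf=-2\mathcal E(Q_tf)$, inequality (4) gives $\|Q_{t_1}f\|_2^2\le8\delta B^2$.

Clip $Q_{t_1}f$ to $[-B/4,B/4]$. The remainder has $L^1$ norm at most $32\delta B$. After centering both pieces, $Q_{t_1}f$ is the sum of a mean-zero function bounded by $B/2$ and a function of $L^1$ norm at most $64\delta B$.

Repeat this on the bounded piece, for $\lceil2\log(1/\delta)\rceil$ rounds in all. Because $Q_t$ contracts $L^1$, the remainders total at most $128\delta B$. The last bounded piece is at most $\delta B$. ∎

## B. Proof of the lower bounds (Theorem 1 and Corollary 1)

**Step 1: Measured and unmeasured coordinates.** Put $t_k=1-\langle\hat x_k,\mu\rangle$. For the prior (2), the score at $\hat x_k$ is $((1-D_k)\mu-\hat x_k)/\tau_k^2$, where
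$$D_k=\Big(1+\frac w{1-w}\,e^{(1/2-t_k)/\tau_k^2}\Big)^{-1} \tag{5}$$
is the conditional weight of the component at the origin. Define
$$e=A^\dagger y-P\mu,\qquad\zeta_k=\langle\mu-x_k,(I-P)\mu\rangle,\qquad v_k=A^\dagger y-Px_k .$$
Since $\nabla g(x_k)=-Hv_k$, the iteration (1) gives
$$\begin{aligned}\zeta_{k+1}&=(1-\theta_k)\zeta_k+\theta_k(1-\rho)D_k+\xi_k,\\ v_{k+1}&=B_kv_k+\theta_k(D_kP\mu+e)-\sqrt{2\gamma_k}\,PZ_k,\\ t_k&=\zeta_k+\langle C_kv_k-e,\mu\rangle,\end{aligned} \tag{6}$$
where $\xi_k=-\sqrt{2\gamma_k}\langle Z_k,(I-P)\mu\rangle$. The matrices are:

- for RED, $B_k=(1-\theta_k)I-\gamma_kH$ and $C_k=I$;
- for PnP, $B_k=(1-\theta_k)C_k$ and $C_k=I-\gamma_kH$.

By stability, all these matrices are positive semidefinite and commute. Moreover $C_k\preceq I$ and $B_k\preceq(1-\theta_k)I$, and $B_k\preceq(1-\gamma_k/\beta^2)I$ on the range of $P$.

Let $V_0=0$ and $V_{k+1}=B_kV_k-\sqrt{2\gamma_k}PZ_k$. Given $y$, this process is independent of $(\xi_k)$. Its coordinates in an eigenbasis of $H$ have variance at most $2\beta^2$. Lemma 2(b) with $h=\beta^2$ yields
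$$\mathbb P\big(\max_k\|V_k\|>\eta\big)\le4m(T/\beta^2+1)\,e^{-\eta^2/(128m\beta^2)}. \tag{7}$$

**Step 2: Comparison with the scalar chain.** Let $\rho_w<1/2$, $T\ge2$ and $0<\eta\le\min\{\sqrt\rho/2,\,(1-2\rho_w)/20\}$. Assume
$$s^2+\beta^2\le\frac{c_0\,\eta^2}{m\log(mT/\eta)} \tag{8}$$
with $c_0$ small and universal. Then (7) is at most $1/2$, and $\gamma_k\le\beta^2\le h$ for the $h$ of Lemma 3.

Fix $y$ and $x_0$ with $\|e\|\le\eta$ and $\|x_0\|\le\eta$. Unroll the recursion for $v_k$ from $v_0=P\mu+e-Px_0$. Each term in $P\mu$ contributes nonnegatively to $t_k$, because products of commuting positive semidefinite matrices are positive semidefinite. The matrices multiplying $e$ in $v_k$ have norms summing to at most one. On the event $\{\max_k\|V_k\|\le\eta\}$ we therefore have
$$t_k\ge\zeta_k-4\eta,\qquad\text{and likewise}\qquad1-\langle x_N,\mu\rangle\ge\zeta_N-4\eta. \tag{9}$$

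Put $b=\frac12+5\eta$ and $q=(1-\rho)(1-w)=1-\rho_w$. By (5) and (9),
$$(1-\rho)D_k\ge q\,\mathbf 1\{\zeta_k\ge b\},$$
whatever the value of $\tau_k$. Also $\zeta_0\ge q-\eta$. The update in Lemma 3 is nondecreasing in $u_k$, so $\zeta_k\ge u_k$ for all $k$ by induction. Since $V$ and $u$ are independent,
$$\mathbb P\big(\langle x_N,\mu\rangle<\tfrac12\,\big|\,y,x_0\big)\ge\frac{\eta^2}{64}(8J)^{1-r^2},\qquad r=\frac{1+12\eta}{1-2\rho_w-14\eta}. \tag{10}$$

**Step 3: Averaging over the data.** Let $G=\{\|e\|\le\eta\}$ and $S=\{x:\langle x,\mu\rangle<1/2\}$. If $x^\star$ comes from the component at $\mu$, then $e$ is centered Gaussian with covariance at most $(s^2+\beta^2)P$. By (8) and Markov's inequality, $G$ then has probability at least $1/2$.

The posterior gives little mass to $S$ on $G$:
$$\mathbb E\big[\mathbf 1_G\,\pi(S|y)\big]=\mathbb P(x^\star\in S,\ G)\le e^{-1/(8s^2)}+e^{-\rho/(8(s^2+\beta^2))}.$$
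The first term covers the component at $\mu$. The second covers the component at the origin, since $G$ forces $\langle A^\dagger y,P\mu\rangle/\sqrt\rho\ge\sqrt\rho/2$. Testing the TV distance on $S$ and using (10),
$$\min(\mathcal R,\mathcal M)\ge\frac{w\eta^2}{128}\,\mathbb P(\|x_0\|\le\eta)\,(8J)^{1-r^2}-2e^{-\rho/(8(s^2+\beta^2))}. \tag{11}$$

**Proof of Theorem 1(a).** As $\eta\to0$,
$$r^2-1\to(1-2\rho_w)^{-2}-1=\kappa(\rho_w).$$
Fix $\eta$ with $r^2-1\le\kappa(\rho_w)+\varepsilon/2$. Then $J=O(T\log T)$, and $\mathbb P(\|x_0\|\le\eta)>0$ by Assumption 4. For small $c$ and large $T$, condition (8) holds and the last term of (11) is negligible. ∎

**Proof of Theorem 1(b).** Take $q=(1-\rho)(1-\eta)$ with $\eta$ small. By (5), there is a constant $\bar\tau>0$ such that $D_k\ge1-\eta$ whenever $\tau_k\le\bar\tau$ and $t_k\ge\frac12+\eta$. Let $l$ be the first index with $\tau_l\le\bar\tau$, or $N$ if there is none. From time $l$ on, the comparison of Step 2 holds with this $q$, provided $\zeta_l\ge q-\eta$.

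Use the notation of Lemma 3, and write $\Pi=\Pi_{0,l}$. We have $\zeta_l\ge\Pi\zeta_0+X_l$. For $k<l$ we have $\gamma_k\ge\theta_k\bar\tau^2/\bar\alpha$. With $c_1=(1-\rho)\bar\tau^2/\bar\alpha$, this gives
$$\operatorname{Var}X_l\ge c_1\sum_{k<l}\theta_k(2-\theta_k)\Pi_{k+1,l}^2=c_1(1-\Pi^2)\ge c_1(1-\Pi)^2.$$
So the event $\{X_l\ge1-\Pi\}$ has probability at least $\bar\Phi(c_1^{-1/2})$. It implies $\zeta_l\ge q-\eta$, and it is independent of $V$ and of the later $\xi_k$.

Thus (11) holds with this constant factor in its first term and with $r=(1+12\eta)/(2q-1-14\eta)$. Now $r^2-1\to\kappa(\rho)$ as $\eta\to0$, and we conclude as in part (a). ∎

**Proof of Corollary 1.** Apply (11) with $\eta=w=\rho$ and $T=e^{1/\rho}\ge N\beta^2$. The noise assumption implies (8). We have $r\le(1+12\rho)/(1-18\rho)$, so $r^2-1=O(\rho)$, while $\log(8J)=O(1/\rho)$. The first term of (11) is therefore at least a universal multiple of $\rho^3$. The second is at most $2e^{-1/(8c\rho^2)}$, which is less than half of the first for small $c$. ∎

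## C. Proof of the upper bound (Theorem 2)

Choose $\rho_2<\min(\rho,1/2)$ and $\kappa_1$ with $\kappa'<\kappa_1<\kappa_2:=\kappa(\rho_2)$. Put $\delta=T^{-\kappa_1}$ and $d=\log(1/\delta)$. Let $\eta$ be a small constant, and take $c$ small in terms of $\eta$.

**Step 1: The smoothed posteriors.** Give the index $0$ to the component that generated $x^\star$. Put $a_j=\mu_j-\mu_0$ and $e=A^\dagger y-P\mu_0$. For $\tau\ge s$ let
$$\Gamma=\Gamma_\tau=\tau^2H(I+\tau^2H)^{-1},\qquad\text{so that}\qquad\frac{\tau^2}{\tau^2+\beta^2}P\preceq\Gamma\preceq P .$$
Let $\pi_\tau\propto e^{-g}p_\sigma$, where $\sigma^2=\tau^2-s^2$. Completing the square gives $\pi_\tau=\sum_j\lambda_jN_j$, where
$$N_j=\mathcal N\big(\mu_j+\Gamma(e-a_j),\,\tau^2(I-\Gamma)\big),\qquad\frac{\lambda_j}{\lambda_0}=\frac{w_j}{w_0}e^{-E_j},\qquad E_j=\frac{\langle a_j-2e,\Gamma a_j\rangle}{2\tau^2}.$$
The Mahalanobis distance $\Delta_j$ between the means of $N_j$ and $N_0$ satisfies $\Delta_j^2=\langle a_j,(I-\Gamma)a_j\rangle/\tau^2$.

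The quantity $\langle e,\Gamma_\tau e\rangle/\tau^2$ decreases in $\tau$, and at $\tau=s$ it has the $\chi^2_m$ law. After discarding an event of probability $\delta$, it is at most $Cd$ for all $\tau\ge s$. Then
$$\|\Gamma e\|^2\le Cd\,\tau^2,\qquad\|e\|^2\le Cd\,(s^2+\beta^2)\le\eta^2 .$$
The nonzero eigenvalues of $\Gamma$ are within a factor $\|A\|^2$ of each other. Hence, for $j\ne0$,
$$E_j\ge(1-C\eta)\frac{\langle a_j,\Gamma a_j\rangle}{2\tau^2}\ge(1-C\eta)\frac{\rho\|a_j\|^2}{2(\tau^2+\beta^2)}. \tag{12}$$

Call $j\neq0$ *active* at level $\tau$ if $E_j\le d$. The other indices $j\ne0$ have total weight at most $\delta/w_0$. If $j$ is active, then (12) and $\beta^2\le c/\log T$ give $\beta^2\le\eta\tau^2$. For small $\eta$ it follows that
$$2E_j\ge\rho_2\|a_j\|^2/\tau^2,\qquad\Delta_j^2\le(1-\rho_2)\|a_j\|^2/\tau^2\le2E_j(1-\rho_2)/\rho_2. \tag{13}$$

**Step 2: A weak Poincaré inequality.** We have
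$$\operatorname{Var}_{\pi_\tau}f\le\sum_j\lambda_j\operatorname{Var}_{N_j}f+\sum_{j\ne0}\lambda_j(N_jf-N_0f)^2 .$$
The first sum is at most $\tau^2\mathcal E(f)$ by the Gaussian Poincaré inequality. Inactive indices contribute at most $(\delta/w_0)(\sup f-\inf f)^2$ to the second.

For active $j$, whiten the common covariance and place the two means at $0$ and $\Delta=\Delta_j$ on the first axis. Let $\bar f(u)$ be the Gaussian average of $f$ over the other coordinates, and let $G(u)=\Phi(u)-\Phi(u-\Delta)$. Then $N_jf-N_0f=\int\bar f'G\,du$. Cauchy–Schwarz with the weight $\lambda_0\varphi(u)+\lambda_j\varphi(u-\Delta)$ gives
$$\lambda_j(N_jf-N_0f)^2\le\frac{\tau^2\mathcal E(f)}{w_0}\int\frac{G(u)^2\,du}{\max\{e^{E_j}\varphi(u),\ \varphi(u-\Delta)\}} .$$
Outside $[0,\Delta]$, the integral is at most $2\int_0^\infty\bar\Phi^2/\varphi<\infty$. On $[0,\Delta]$, the denominator is at least $\varphi(u_*)$, where $u_*=(\Delta/2-E_j/\Delta)_+$. Since $u_*$ is nondecreasing in $\Delta$, (13) gives
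$$\frac{u_*^2}2\le\frac{(1-2\rho_2)^2}{4\rho_2(1-\rho_2)}E_j\le\frac d{\kappa_2},\qquad\Delta\le C\sqrt d .$$

Fix a constant $\tau_0\ge1$ with $\tau_0^2\ge2\max_{i,j}\|\mu_i-\mu_j\|^2$. We have shown that for $\tau\in[s,\tau_0]$, the law $\pi_\tau$ satisfies (4) with
$$K=C\sqrt d\;T^{\kappa_1/\kappa_2}$$
and with $\delta/\min_jw_j$ in place of $\delta$.

**Step 3: Passing between levels.** Let $s\le\tau'\le\tau\le(1+1/d)\tau'$. Regard $\pi_\tau$ as a law on pairs $(j,x)$, with density proportional to $w_je^{-g(x)-\|x-\mu_j\|^2/2\tau^2}$. Its normalizing constant increases with $\tau$. So its density relative to $\pi_{\tau'}$ is at most
$$\exp\Big(\frac{3\|x-\mu_j\|^2}{2d\,\tau^2}\Big).$$
By Step 1, (13) and a Gaussian tail bound, $\|x-\mu_j\|^2\le Cd\tau^2$ outside a set of $\pi_\tau$-measure $C\delta$.

Thus $\pi_\tau$ is the sum of a measure dominated by $C\pi_{\tau'}$ and a measure of mass at most $C\delta$. By Lemma 4 and reversibility, running the Langevin diffusion of $\pi_{\tau'}$ for time $CKd^2$ brings $\pi_\tau$ within $C\delta$ of $\pi_{\tau'}$ in TV.

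**Step 4: The schedule.** At level $\tau_0$, the negative Hessian of the smoothed log-prior is
$$\tau_0^{-2}I-\tau_0^{-4}\operatorname{Cov}(\mu_j|x)\succeq I/2\tau_0^2 .$$
So $\pi_{\tau_0}$ is strongly log-concave, and its Langevin diffusion contracts KL divergence at a constant exponential rate. Assumption 4 gives $\mathrm{KL}(\nu_0\|\pi_{\tau_0})\le C/\beta^2\le CT^2$. A first stage of length $C\log T$ therefore reaches TV error $\delta$.

Next, lower $\tau$ from $\tau_0$ to $s$ by factors of at most $1+1/d$, spending time $CKd^2$ at each level. There are $O(\log^2T)$ levels because $s\ge1/T$. Markov kernels contract TV, so the errors add. The final law is within $C\delta\log^2T=o(T^{-\kappa'})$ of $\pi_s=\pi(\cdot|y)$. The duration is $O(T^{\kappa_1/\kappa_2}\log^5T)\le T$. Taking the largest constants over the possible true components makes the schedule independent of $y$.

Finally, round the stage lengths up to integers and take $1/\gamma\in\mathbb N$. Each drift equals $-(H+\tau^{-2}I)x$ plus a bounded Lipschitz field, so the iterates have second moments bounded uniformly in small $\gamma$. Along the continuous interpolation of (1), the drift of either algorithm then differs from that of the diffusion by $O(\sqrt\gamma)$ in $L^2$. Here the constant depends on $T,s,\beta$, and is uniform over the retained data. By Girsanov's theorem and Pinsker's inequality, the added TV error tends to zero with $\gamma$. ∎

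## D. Proof of the gain from weighting (Theorem 3)

The hypothesis says that $(1-\rho)(1-w')<1/2$ for both prior weights $w'$. By the symmetry $x\mapsto\mu-x$, we may suppose that $x^\star$ comes from the component at $\mu$, whose weight we now call $w$. Then $q=(1-\rho)(1-w)<1/2$.

Put $\eta=(1/2-q)/8$ and $\Lambda=C_1\log(1/\delta)$. The first stage uses a large constant $\tau_0$ and $\alpha_0=\Lambda\tau_0^2$. For small $c$ we have $s^2\le1/\Lambda$ and $2\Lambda\beta^2\le\eta$. In particular, $\theta_k\ge\gamma\Lambda$ in both stages.

**Step 1: The noise is small.** We use (5), (6), and the linear processes $X$ and $V$ defined above. Both $X_k$ and the coordinates of $V_k$ have variance at most $2/\Lambda$. Apply Lemma 2(b) with $h=1/\Lambda$, and a Gaussian tail bound to $e$. For large $C_1$ and small $c$, outside an event of probability $\delta/4$ we have
$$|X_k|\le\eta\ \text{ and }\ \|V_k\|\le\eta\ \text{ for all }k,\qquad\|e\|\le\eta',$$
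where $\eta'\le\eta$ is any prescribed constant. We work on this good event.

**Step 2: The first stage.** By (6), $|t_k|$ is bounded by a constant independent of $\tau_0$ and $\Lambda$. For large $\tau_0$, (5) then gives $(1-\rho)D_k\le q+\eta$. At the end of the stage,
$$\zeta_k-X_k\le e^{-\Lambda}|\zeta_0|+q+\eta\le q+2\eta,\qquad\|v_k-V_k\|\le e^{-1/\beta^2}\|v_0\|+2\Lambda\beta^2\le2\eta .$$

**Step 3: The second stage.** The bounds $\zeta_k-X_k\le q+2\eta$ and $\|v_k-V_k\|\le2\eta$ imply $t_k\le q+7\eta=\frac12-\eta$. With $\tau_k=s$, this gives
$$D_k\le\epsilon_1:=w^{-1}e^{-\eta/s^2}\le\eta .$$
By (6), the same two bounds then hold at step $k+1$. By induction they hold to the end, so $\langle x_N,\mu\rangle\ge\frac12+\eta$. This proves (a).

**Step 4: Total variation.** In the second stage, replace $D_k$ by $\min(D_k,\epsilon_1)$. This changes nothing on the good event. Next replace it by zero. By the chain rule, the KL divergence between these two modified chains is at most $\epsilon_1^2/4s^4$.

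The resulting chain is linear. As $\gamma\to0$, its final law converges in TV, uniformly over bounded starting points and data, to the time-one law of the Ornstein–Uhlenbeck process with invariant law
$$N_0\propto e^{-g}\,\mathcal N(\mu,s^2I).$$
This process decouples into coordinates with rates at least $s^{-2}$. From a bounded start, its time-one law is therefore within $Cs^{-1}e^{-1/s^2}$ of $N_0$.

For small $\eta'$, (12) shows that $N_0$ is within $Ce^{-\rho/(4(s^2+\beta^2))}$ of the posterior. For small $c$ and then small $\gamma$, these errors and the probability of the bad event total at most $\delta$. This proves (b). ∎
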